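# Log-Concave Sampling on Compact Supports in $\widetilde\Theta(p^{1/3})$ Rounds of Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many parallel rounds of projections are needed to sample from a log-concave distribution on a convex body in $\mathbb R^p$ to a fixed accuracy per coordinate. We give a proximal Langevin algorithm whose output has Kullback–Leibler divergence at most $\delta p$ from the target after $\widetilde O(p^{1/3})\,\mathrm{poly}(1/\delta)$ rounds. It needs no warm start, prior rounding or isoperimetric estimate. The shape of the body affects the number of rounds only through the logarithm of the ratio of its outer and inner radii. We also prove that $\widetilde\Omega(p^{1/3})$ rounds are necessary. The same exponent governs uniform sampling and approximation of the volume radius from a linear optimization oracle.

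## 1 Introduction

Truncated Gaussians, constrained posteriors and uniform laws on convex bodies all have densities of the form

$$\nu(x)=Z^{-1}e^{-U(x)},\qquad U=f+\ell_{\mathcal K}.$$

Here $f$ is convex, and $\ell_{\mathcal K}$ vanishes on a convex body $\mathcal K\subset\mathbb R^p$ and equals $+\infty$ elsewhere.

Random walks, beginning with Dyer et al. (1991), sample such laws through membership queries. A second line of work uses projections (Brosse et al., 2017; Bubeck et al., 2018; Salim & Richtárik, 2020; Lehec, 2023). Our starting point is the proximal framework of Yu et al. (2024). They replace $\ell_{\mathcal K}$ by a projection penalty, run parallelized Langevin schemes, and count the iterations needed to reach Wasserstein error $\varepsilon\sqrt{p/m}$ when $f$ is $m$-strongly convex. Their guarantees require at least of order $p^2/(mr^2)$ iterations, where $r$ is the inner radius of $\mathcal K$, however many projections are made in parallel.

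In optimization, a projection oracle makes the shape of $\mathcal K$ irrelevant. Sampling is different: thin directions of $\mathcal K$ carry entropy, which can move the mass far along the other directions. We ask what this costs when the method is unrestricted. Our contributions are as follows.

- Theorem 3.1 attains $\mathrm{KL}(\cdot\,\|\,\nu)\le\delta p$ in $\widetilde O(p^{1/3})$ rounds for every fixed $\delta$, without strong convexity. Corollary 3.1 deduces the Wasserstein guarantee above, with logarithmic dependence on $r$.
- Corollary 3.2 approximates $\mathrm{vol}(\mathcal K)^{1/p}$ within a factor $1+\delta$ in $\widetilde O(p^{1/3})$ rounds of linear optimization, again for fixed $\delta$.
- Theorem 3.2 shows that the exponent $1/3$ is optimal for all these tasks.

The method smooths the convex conjugate of $U$ and runs Langevin dynamics on a few particles modulo a common translation. The barycenter of $\nu$ may be very far away, but in the dual problem it appears only as a Lagrange multiplier. The dual unknowns stay within about $\sqrt p$ smoothing radii of their starting point, and ball acceleration covers that distance in about $(\sqrt p)^{2/3}$ rounds.

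**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its unit ball, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $G$ denotes a standard Gaussian vector. Differential entropy is $\mathsf h$, Fisher information is $\mathsf I$, and $\mathsf W_q$ is the Wasserstein distance. The conjugate of $U$ is $U^*(w)=\max_x\{\langle w,x\rangle-U(x)\}$. The constants $c$, $C$ and those in $O(\cdot)$ are absolute.

## 2 Smooth Approximation for the Conjugate Potential

**Assumption 2.1.** *For known $r,R,L$, we have $r\mathcal B\subset\mathcal K\subset R\mathcal B$, and $f$ is convex and $L$-Lipschitz on $\mathcal K$.*

For an accuracy $\delta\in(0,1)$, put

$$\Gamma=\frac{3p(1+LR)R}{r\delta},\qquad \Lambda=\log\Gamma .$$

A quantity is *polynomial* if it is at most $\Gamma^{C}$. It is *negligible* if it can be made smaller than any prescribed fixed power of $1/\Gamma$ by adjusting constants.

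The target is accessed through the oracle

$$\mathsf P(w)\in\arg\max_{x\in\mathcal K}\{\langle w,x\rangle-f(x)\},$$

which equals $\nabla U^*(w)$ almost everywhere. A *round* is a batch of queries chosen from the answers to earlier batches. Only queries are counted.

**Example 2.1.** *[Euclidean projection] If $f(x)=m|x|^2/2$, then $\mathsf P(w)$ is the Euclidean projection of $w/m$ onto $\mathcal K$.*

**Example 2.2.** *[Bregman projection] If $f$ is smooth and strongly convex, then $\mathsf P(w)$ is the Bregman projection of $\nabla f^*(w)$ onto $\mathcal K$. Projected gradient steps approximate it.*

**Example 2.3.** *[Linear optimization] If $f=0$, then $\nu$ is uniform and $\mathsf P(w)$ maximizes $\langle w,\cdot\rangle$ over $\mathcal K$.*

An affine change of variables preserves KL divergence, and a query in the new variables costs one query in the old ones. Proposition 3.1 below finds variables in which the following holds.

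**Condition 2.1.** *For some $R_1\ge1$ and $\tau\in(0,1/2]$:*

*(i) $\min U=0$, $U\le p$ on $R_1^{-1}\mathcal B$, $\mathcal K\subset R_1\mathcal B$, and $f$ is $R_1$-Lipschitz;*

*(ii) the matrix $J=\mathbb E[\mathsf P(G)G^\top]$ satisfies $\|J-I\|_F\le\tau$.*

Define the smoothed conjugate and the surrogate potential by

$$\Phi(w)=\mathbb E\,U^*(w+\delta G),\qquad U^\delta=\Phi^* .$$

The gradient $\nabla\Phi(w)=\mathbb E\,\mathsf P(w+\delta G)$ lies in $\mathcal K$ and is $(R_1/\delta)$-Lipschitz.

**Lemma 2.1.** *Under Condition 2.1, $\mathbb E\,U^*(G)\le2p$ and $\mathbb E\,U(\mathsf P(G))\le2p$. Moreover,*

$$(1-\delta)U-2\delta p\le U^\delta\le U .$$

The next two propositions say that, modulo translation, $\nu$ is neither too wide nor too thin. The first takes the place of an isoperimetric inequality.

**Proposition 2.1.** *Under Condition 2.1, there is a probability measure $\nu'$ with $\mathrm{KL}(\nu'\|\nu)\le9\delta p$ and $\operatorname{tr}\operatorname{Cov}(\nu')\le3p/\delta^2$.*

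**Proposition 2.2.** *Under Condition 2.1, there are a number $1\le\beta\le C\log(R_1/\tau)$ and maps $X^\pm:\mathbb R^p\to\mathcal K$ such that*

$$\big\|\beta\big(X^+(G)-X^-(G)\big)-G\big\|_{L^2}\le2\tau,\qquad \mathbb E\,U(X^\pm(G))\le2p .$$

*For each $g$, the point $X^\pm(g)$ is the mean of $\mathsf P$ under a known finite mixture of Gaussians.*

Proposition 2.2 adapts the proof of Pisier's K-convexity inequality. It represents Gaussian noise only as a *difference* of feasible points. This suffices because the algorithm needs to control only the relative positions of its particles.

## 3 Proximal Langevin Algorithms

Table 1 summarizes the bounds in the setting of Example 2.1.

| | Rounds |
|---|---|
| Guarantees for LMC, KLMC, pRLMC, pRKLMC (Yu et al., 2024) | at least of order $p^2/(mr^2)$ |
| Algorithm 1 | $\widetilde O(p^{1/3})$ |
| Any algorithm, worst case | $\widetilde\Omega(p^{1/3})$ |

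Table 1: Rounds of polynomially many Euclidean projections needed for $\mathsf W_1$ or $\mathsf W_2$ error $\varepsilon\sqrt{p/m}$, with $\varepsilon$ a small constant.

### 3.1 Parallel Minimization of Gaussian Averages

Queries drawn from one Gaussian can be reweighted to estimate averages under nearby Gaussians. The following definition records this property.

Let $F$ be smooth and convex on a compact convex set $\mathcal X$. Call $F$ *$(\varrho,L_0)$-estimable* if $\nabla F$ is $L_0$-Lipschitz and the following holds. For each $\bar x\in\mathcal X$, one can draw a batch of at most $L_0$ queries with a law depending only on $\bar x$. For every $x\in\mathcal X$ with $|x-\bar x|\le2\varrho$, the answers give an unbiased estimate of $\nabla F(x)$ with second moment at most $L_0^2$.

**Lemma 3.1.** *Let $F$ be $(\varrho,L_0)$-estimable and let $\mathcal X$ have diameter at most $D$. With probability $1-\tau$, a $\tau$-minimizer of $F$ can be found in*

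$$O\big((1+D/\varrho)^{2/3}\log(2+L_0D/\tau)\big)$$

*rounds and $\mathrm{poly}(L_0,D,1/\varrho,1/\tau)$ queries. The estimates may be perturbed by errors whose $L^2$ norm is a sufficiently small inverse polynomial in these parameters.*

This is a version of known results (Bubeck et al., 2019; Carmon et al., 2020; 2023), and we include a short proof. We first apply it in a space of matrices.

**Proposition 3.1.** *Let Assumption 2.1 hold and fix $b\ge1$. In $O(p^{1/3}\Lambda^3)$ rounds and polynomially many queries, one can find an affine change of variables after which, up to an additive constant in $f$:*

- *Condition 2.1(i) holds with a polynomial $R_1$ that does not depend on $b$;*
- *Condition 2.1(ii) holds with $\tau=\Gamma^{-b}$, except with negligible probability.*

### 3.2 Proximal Langevin Monte Carlo with a Free Translation

For $S$ particles, let $\mathcal E=\{\mathbf x\in(\mathbb R^p)^S:\sum_ix_i=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal E$. Let $\boldsymbol\xi_0,\boldsymbol\xi_1,\dots$ be independent standard Gaussian vectors in $\mathcal E$.

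Put $a=1/(R_1\sqrt p)$. Let $B_0,\dots,B_S$ be independent with density $\prod_{j=1}^p a^{-1}\cos^2(\pi x_j/2a)$ on the cube $[-a,a]^p\subset R_1^{-1}\mathcal B$.

---

**Algorithm 1** Proximal LMC with a free translation

**Input**: $\delta\in(0,1/4]$.

1. Change variables using Proposition 3.1, with $\tau$ negligible. Take $\beta$ and $X^\pm$ from Proposition 2.2.
2. Set $S=\lceil\Lambda/\delta\rceil$, $\ \sigma=\dfrac{\delta}{(1-2\delta)\beta S}$, $\ T=\lceil\sigma^{-2}\delta^{-3}\rceil$ and $\mathbf y_0=\sigma\boldsymbol\xi_0$.
3. For $t=1,\dots,T$, compute
$$\mathbf w_t=\arg\min_{\mathbf w\in\mathcal E}\Big\{\sum_{i=1}^S\Phi(w_i)+\frac{\sigma^2}{4}|\mathbf w|^2-\langle\mathbf w,\mathbf y_{t-1}\rangle\Big\},\tag{3.1}$$
$$x_{t,i}=\nabla\Phi(w_{t,i}),\qquad \mathbf y_t=\Pi\mathbf x_t+\sigma\boldsymbol\xi_t .$$
4. Draw $t\in\{1,\dots,T\}$ and $i\in\{1,\dots,S\}$ uniformly, and draw independent standard Gaussians $G_1,\dots,G_S$.

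**Output**: in the original variables, the point

$$z_i=(1-2\delta)x_{t,i}+\frac\delta S\Big(X^+(G_i)+\sum_{j\ne i}X^-(G_j)\Big)+\frac\delta2(B_0+B_i).\tag{3.2}$$

---

Problem (3.1) is solved by Lemma 3.1. The means $\nabla\Phi$ and $X^\pm$ are replaced by empirical means of oracle answers, so the output always lies in $\mathcal K$.

Problem (3.1) is dual to minimizing $\sum_iU^\delta(x_i)+\sigma^{-2}|\Pi\mathbf x-\mathbf y_{t-1}|^2$. This is a proximal step that charges nothing for moving all particles together.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\delta\in(0,1)$. Algorithm 1 with input $c\delta$ makes $\Gamma^{O(1)}$ queries in*

$$O\big(p^{1/3}\,\delta^{-12}\Lambda^{9}\big)$$

*rounds, and the law $\mu$ of its output satisfies $\mathrm{KL}(\mu\|\nu)\le\delta p$. The same holds if each answer is only a point of $\mathcal K$ within $r\Gamma^{-C}$ of a maximizer.*

**Corollary 3.1.** *Let $r\mathcal B\subset\mathcal K\subset R\mathcal B$. Let $f$ be $m$-strongly convex and $M$-smooth with minimizer $0$, and put $\kappa=M/m$. For $\varepsilon\in(0,1)$, one can sample from a law $\mu$ with*

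$$\mathsf W_1(\mu,\nu)\le\mathsf W_2(\mu,\nu)\le\varepsilon\sqrt{p/m}$$

*in $\widetilde O(\sqrt\kappa\,p^{1/3}\varepsilon^{-24})$ rounds of gradients and Euclidean projections. The radii enter this bound only through logarithms.*

**Corollary 3.2.** *Let $r\mathcal B\subset\mathcal K\subset R\mathcal B$. With probability $2/3$, one can approximate $\mathrm{vol}(\mathcal K)^{1/p}$ within a factor $1+\delta$ using $\Gamma^{O(1)}$ linear optimization queries in $p^{1/3}(\Lambda/\delta)^{O(1)}$ rounds.*

### 3.3 Optimality of the Exponent

**Theorem 3.2.** *Let $f=0$ or $f(x)=|x|^2/2$. Consider a randomized algorithm that makes at most $Q$ exact queries per round and uses fewer than*

$$\big\lfloor c\,(p/\log(2Qp))^{1/3}\big\rfloor$$

*rounds. There is a body with $\mathcal B\subset\mathcal K\subset3\sqrt p\,\mathcal B$ on which its output law $\mu$ satisfies*

$$\mathrm{KL}(\mu\|\nu)\ge p/2\qquad\text{and}\qquad \mathsf W_1(\mu,\nu)\ge c\sqrt p .$$

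*Nor can such an algorithm approximate $\mathrm{vol}(\mathcal K)^{1/p}$ within a factor $20$, with probability $2/3$, on all these bodies.*

Thus, for fixed $\delta<1/2$, with $R/r$, $LR$ and the batch size polynomial in $p$, the round complexity is $\widetilde\Theta(p^{1/3})$.

## 4 Discussion

**Other projections.** The algorithm relies on the fact that Euclidean and Bregman projections evaluate $\nabla U^*$. The gauge projection does not, and our upper bound does not cover it.

**Other metrics.** The bound $\mathrm{KL}\le\delta p$ is affine invariant and implies the Wasserstein criterion of Yu et al. (2024). For fixed $\delta$ it does not imply small total variation distance. We do not know whether $\widetilde O(p^{1/3})$ rounds suffice for that stronger goal.

**Limitation.** Only the exponent of $p$ is shown to be optimal. The powers of $1/\delta$ and $\Lambda$ are large, and the dependence on $\varepsilon$ in Corollary 3.1 is worse than that of Yu et al. (2024). Our bound on the total number of queries is polynomial, rather than logarithmic, in $R/r$.

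## References

- Allen-Zhu, Garg, Li, Oliveira, Wigderson (2018). Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. *STOC*.
- Ambrosio, Gigli, Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*.
- Anari, Chewi, Vuong (2024). Fast parallel sampling under isoperimetry. *COLT*.
- Berthet, Blondel, Teboul, Cuturi, Vert, Bach (2020). Learning with differentiable perturbed optimizers. *NeurIPS*.
- Bourgain, Milman (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.*
- Brosse, Durmus, Moulines, Pereyra (2017). Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. *COLT*.
- Bubeck, Eldan, Lehec (2018). Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.*
- Bubeck, Jiang, Lee, Li, Sidford (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
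- Carmon, Jambulapati, Jiang, Jin, Lee, Sidford, Tian (2020). Acceleration with a ball optimization oracle. *NeurIPS*.
- Carmon, Jambulapati, Jin, Lee, Liu, Sidford, Tian (2023). ReSQueing parallel and private stochastic convex optimization. *FOCS*.
- Dogariu (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
- Durmus, Majewski, Miasojedow (2019). Analysis of Langevin Monte Carlo via convex optimization. *JMLR*.
- Dyer, Frieze, Kannan (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*.
- Figiel, Tomczak-Jaegermann (1979). Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*
- Kook, Vempala (2026). A unified complexity bound for logconcave sampling. arXiv:2606.12694.
- Lehec (2023). The Langevin Monte Carlo algorithm in the non-smooth log-concave case. *Ann. Appl. Probab.*
- Liu, Chewi (2026). A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.
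- Liu, Peng, Stepin, Tang (2026). Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.
- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Otto, Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Papandreou, Yuille (2011). Perturb-and-MAP random fields. *ICCV*.
- Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry*.
- Salim, Richtárik (2020). Primal dual interpretation of the proximal stochastic gradient Langevin algorithm. *NeurIPS*.
- Schneider (1970). Eine Verallgemeinerung des Differenzenkörpers. *Monatsh. Math.*
- Vempala (2026). A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215.
- Yu et al. (2024). Log-concave sampling on compact supports: a versatile proximal framework. Later version: Yu, Zhang, Yu, Randomized midpoint method for log-concave sampling under constraints, arXiv:2405.15379.
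- Zhou, Wang, Sugiyama (2024). The adaptive complexity of parallelized log-concave sampling. arXiv:2408.13045.

## A Relation to Previous Works on Constrained Sampling

Membership-based samplers achieve small total variation error (see Kook & Vempala, 2026). In that model, sampling needs nearly $p^2$ queries (Vempala, 2026), and isotropic rounding takes $\widetilde\Theta(p^3)$ queries (Liu et al., 2026). The projection-based Langevin bounds cited in Section 1 are polynomial in $1/r$. Liu & Chewi (2026) assume an oracle that samples Gaussians restricted to $\mathcal K$, which is the task of Example 2.1.

For smooth, well-conditioned targets, polylogarithmically many rounds suffice (Anari et al., 2024), and the optimal order is $\log p$ (Dogariu, 2026). Zhou et al. (2024) prove nearly linear lower bounds at exponentially small error. For general bodies, we know of no published sampler that reaches our accuracy in $o(p)$ rounds with polylogarithmic dependence on $R/r$. For comparison, minimizing a nonsmooth convex function from gradient queries needs $\widetilde\Omega(\sqrt p)$ rounds (Bubeck et al., 2019).

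Besides Lemma 3.1, we borrow the following ideas.

- Condition 2.1 is a functional form of the $\ell$-position (Figiel & Tomczak-Jaegermann, 1979). Computing a position by local steps on a geodesically convex function follows Allen-Zhu et al. (2018).
- Proposition 2.2 uses the Bernstein-inequality proof of K-convexity (Bourgain & Milman, 1987; Pisier, 1989).
- Randomly perturbed optimizers appear in Papandreou & Yuille (2011) and Berthet et al. (2020). Configurations modulo translation form the higher-order difference bodies of Schneider (1970).
- The telescoping argument for Langevin steps is that of Durmus et al. (2019).
- The lower bound hides random directions behind decreasing offsets, as in Nemirovski (1994).

## B Proofs of Section 2

Both proof appendices use the following standard facts for random vectors with finite second moments. The first three follow from displacement convexity (Otto & Villani, 2000; Ambrosio et al., 2008; Durmus et al., 2019).

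**(F1)** If $\pi$ is $m$-strongly log-concave, then $\mathsf W_2^2(\mu,\pi)\le(2/m)\,\mathrm{KL}(\mu\|\pi)$.

**(F2)** $\mathsf h(X')\le\mathsf h(X)+\sqrt{\mathsf I(X)}\,\mathsf W_2(X,X')$.

**(F3)** For $G$ independent of $X$,
$$\sigma^2\big(\mathsf h(Y)-\mathsf h(X+\sigma G)\big)\le\mathsf W_2^2(X,Y)-\mathsf W_2^2(X+\sigma G,Y).$$

**(F4)** Adding an independent vector does not decrease $\mathsf h$ and does not increase $\mathsf I$.

**(F5)** For convex $U$, $\ \mathbb E_\nu U\le\min U+p$.

### B.1 Proof of Lemma 2.1

By the definition of $\mathsf P$,

$$\mathbb E\,U(\mathsf P(G))+\mathbb E\,U^*(G)=\mathbb E\langle G,\mathsf P(G)\rangle=\operatorname{tr}J\le2p .$$

Both terms on the left are nonnegative, since $U\ge0$ and $\mathbb E\,U^*(G)\ge U^*(0)=0$. This proves the first two claims. Convexity then gives

$$U^*(w)\le\Phi(w)\le(1-\delta)\,U^*\!\Big(\frac w{1-\delta}\Big)+2\delta p .$$

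Taking conjugates proves the last claim. $\square$

### B.2 Proof of Proposition 2.1

Let $X\sim\nu$ and $O=\delta X+G$, with $G$ independent of $X$. Let $G'$ be a standard Gaussian optimally coupled with $O$. Expanding both sides of (F1) for the standard Gaussian gives

$$\mathsf h(O)-\mathsf h(G)\le\mathbb E\langle O,G'\rangle-p .$$

Since $\mathbb E\langle G,G'\rangle\le p$, the right side is at most

$$\delta\,\mathbb E\langle X,G'\rangle\le\delta\big(\mathbb E\,U(X)+\mathbb E\,U^*(G')\big)\le3\delta p,$$

by (F5) and Lemma 2.1.

Let $\nu_O$ be the law of $X$ given $O$. The difference $\mathsf h(O)-\mathsf h(G)$ is the mutual information $\mathbb E\,\mathrm{KL}(\nu_O\|\nu)$. Also,

$$\mathbb E\operatorname{tr}\operatorname{Cov}(\nu_O)\le\mathbb E|X-O/\delta|^2=p/\delta^2 .$$

By Markov's inequality, $\nu'=\nu_O$ satisfies both bounds for some value of $O$. $\square$

### B.3 Proof of Proposition 2.2

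Bernstein's inequality gives $|q'(0)|\le2n\max_{[-1/2,1/2]}|q|$ for polynomials $q$ of degree at most $n$. By finite-dimensional duality, there are finitely many $t_j\in[-1/2,1/2]$ and $c_j\in\mathbb R$ such that

$$\sum_jc_jq(t_j)=q'(0)\quad(\deg q\le n),\qquad\sum_j|c_j|\le2n .$$

Taking $q=1$ shows that the positive parts $c_j^+$ and the negative parts $c_j^-$ have the same sum $\beta\le n$. Taking $q(t)=t$ shows that $\beta\ge1$. Define

$$X^\pm(g)=\frac1\beta\sum_jc_j^\pm\;\mathbb E\,\mathsf P\Big(t_jg+\sqrt{1-t_j^2}\,G'\Big),$$

where $G'$ is standard Gaussian. These points lie in $\mathcal K$. Jensen's inequality and Lemma 2.1 give $\mathbb E\,U(X^\pm(G))\le2p$.

The average with parameter $t_j$ multiplies the degree-$k$ Hermite component of $\mathsf P$ by $t_j^k$. The degree-one component is $Jg$. Hence $\beta(X^+-X^-)-Jg$ has no component of degree at most $n$. Each higher component is that of $\mathsf P$ times a factor of modulus at most $n2^{-n}$. Therefore

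$$\big\|\beta(X^+(G)-X^-(G))-G\big\|_{L^2}\le n2^{-n}R_1+\|J-I\|_F .$$

Choose $n=O(\log(R_1/\tau))$ so that the first term is at most $\tau$. $\square$

## C Proofs of Section 3

### C.1 Proof of Lemma 3.1

Let $x_*$ minimize $F$ and put $F_*=F(x_*)$. The initial gap is at most $L_0D$. It therefore suffices to turn a point $x_0$ with gap at most $\Delta$ into one with gap at most $\Delta/2$ in $n=\lfloor(4D/\varrho)^{2/3}\rfloor+1$ rounds. Set $z_0=x_0$ and $\zeta=\Delta/(12(n+1))$.

**One round.** Let $\mathcal R=[x_t,z_t]+\varrho\mathcal B$. Place anchors along the segment at spacing at most $\varrho$, and draw polynomially many independent batches at each. Every point of $\mathcal R\cap\mathcal X$ is within $2\varrho$ of an anchor.

We can thus run projected stochastic gradient descent on $\mathcal R\cap\mathcal X$ with no further round, using an unused batch at each step. It reaches any inverse-polynomial accuracy with any inverse-polynomial failure probability, also under sufficiently small perturbations of the estimates. Call the result $x_{t+1}$.

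Smoothness turns near-optimality into an approximate first-order condition. Averaging further unused batches then gives a vector $\hat g$ with

$$|\hat g-\nabla F(x_{t+1})|\le\zeta/D,\qquad\langle\hat g,x-x_{t+1}\rangle\ge-\zeta\quad(x\in\mathcal R\cap\mathcal X).$$

The interior of $\mathcal R$ meets $\mathcal X$. By Fenchel duality, $\hat g=g_t+g_t'$, where $\langle g_t,x-x_{t+1}\rangle\ge-\zeta$ on $\mathcal R$ and $\langle g_t',x-x_{t+1}\rangle\ge-\zeta$ on $\mathcal X$. Consequently,

$$F(x)\ge F(x_{t+1})+\langle g_t,x-x_{t+1}\rangle-2\zeta\qquad(x\in\mathcal X).$$

Apply this at $x_t$ and at $x_*$, and use $x_t+\varrho\mathcal B\subset\mathcal R$ and $z_t\in\mathcal R$:

$$F(x_t)-F(x_{t+1})\ge\varrho|g_t|-3\zeta,\qquad\langle g_t,z_t-x_*\rangle\ge F(x_{t+1})-F_*-3\zeta.\tag{C.1}$$

Let $z_{t+1}$ be the projection of $z_t-\Delta g_t/(4|g_t|^2)$ onto $\mathcal X$, with $z_{t+1}=z_t$ if $g_t=0$.

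**Counting rounds.** Suppose that $F(x_n)-F_*>\Delta/2$. Then (C.1) gives $\sum_{t<n}|g_t|\le\Delta/\varrho$, and $\langle g_t,z_t-x_*\rangle\ge\Delta/4$ for every $t<n$. The latter implies

$$|z_{t+1}-x_*|^2\le|z_t-x_*|^2-\frac{\Delta^2}{16|g_t|^2},$$

so $\sum_{t<n}|g_t|^{-2}\le16D^2/\Delta^2$. By Hölder's inequality,

$$n^3\le\Big(\sum_{t<n}|g_t|\Big)^2\sum_{t<n}|g_t|^{-2}\le\frac{16D^2}{\varrho^2},$$

which contradicts the choice of $n$. $\square$

### C.2 Proof of Proposition 3.1

**Normalization.** Let $x_0$ be the answer to the query $0$, and let $\lambda=1/(4(1+LR))$. The ball $(1-\lambda)x_0+\lambda r\mathcal B$ lies in $\mathcal K$, and $f\le\min_{\mathcal K}f+1$ on it. Map this ball to $\mathcal B$ and subtract the minimum from $f$.

For a polynomial $R_0\ge1$, we now have $\mathcal K\subset R_0\mathcal B$, both $f$ and $U^*$ are $R_0$-Lipschitz, and $|w|-p\le U^*(w)\le R_0|w|$.

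**A geodesically convex objective.** For invertible $A$, define

$$\Psi(A)=\mathbb E\,U^*(AG)-\log|\det A| .$$

This depends only on $AA^\top$. We have $\Psi(I)\le R_0\sqrt p$ and $\Psi(A)\ge\|A\|/2-p-p\log\|A\|$. Hence $\Psi(I)-\inf\Psi$ is polynomial, and $\|A\|$ is at most a polynomial $R_0'$ whenever $\Psi(A)\le\Psi(I)+1$.

For symmetric $H$, the function $s\mapsto\Psi(Ae^{sH})$ is convex. Indeed, the determinant term is linear in $s$. For the other term, mollify $U^*$ and put $\phi=U^*(Ae^{sH}\cdot)$. Gaussian integration by parts shows that the second derivative is

$$\mathbb E\langle\nabla^2\phi(G)HG,HG\rangle+\mathbb E\operatorname{tr}\big(\nabla^2\phi(G)H^2\big)\ge0 .$$

**A local step.** Let $\|A\|\le R_0'$. The function $F_A(H)=\Psi(A(I+H))$ is convex on the set $\mathcal X$ of symmetric matrices with $\|H\|\le1/2$. The Frobenius diameter of $\mathcal X$ is $\sqrt p$. With $\xi\sim N(0,(I+H)^2)$, the gradient of $F_A$ is the symmetric part of

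$$\mathbb E\big[A^\top\mathsf P(A\xi)\,\xi^\top\big](I+H)^{-1}-(I+H)^{-1}.$$

Differentiating the Gaussian density shows that this gradient has a polynomial Lipschitz constant.

To estimate it, draw $\xi$ with parameter $\bar H$ and multiply by the likelihood ratio $W$. Write $(I+\bar H)^{-1}(I+H)^2(I+\bar H)^{-1}=I+E$. If $\|H-\bar H\|_F\le1/24$, then $\|E\|_F\le1/2$, and

$$\mathbb E\,W^2=\det(I-E^2)^{-1/2}\le2 .$$

Weighting the law of $\xi$ by $W^2/\mathbb EW^2$ gives a centered Gaussian with covariance at most $3(I+\bar H)^2$. So $\mathbb E[W^2|\xi|^2]=O(p)$, and $F_A$ is $(1/48,L_0)$-estimable with $L_0$ polynomial. Lemma 3.1 minimizes it to negligible error in $O(p^{1/3}\Lambda)$ rounds.

**Iteration.** Let $\epsilon$ be negligible, and put $\mathrm{reg}(A)=(AA^\top+\epsilon^2I)^{1/2}$. This operation increases $\Psi$ by at most $\epsilon R_0\sqrt p$. Starting from $A_0=I$, set

$$A_{k+1}=\mathrm{reg}\big(A_k(I+H_k)\big),$$

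where $H_k$ is an $\epsilon$-minimizer of $F_{A_k}$. Each step increases $\Psi$ by at most $\epsilon'=\epsilon(1+R_0\sqrt p)$. The first $O(\Lambda^2)$ iterates therefore have singular values in $[\epsilon,R_0']$. So does the matrix $A_*$ obtained by applying $\mathrm{reg}$ to an $\epsilon$-minimizer of $\Psi$.

Define a symmetric $H$ by $A_ke^{2H}A_k=A_*^2$. Then $\|H\|=O(\Lambda)$, so $e^{sH}-I\in\mathcal X$ for $s=c/\Lambda$. Convexity in $s$ gives

$$\Psi(A_{k+1})-\Psi(A_*)\le(1-c/\Lambda)\big(\Psi(A_k)-\Psi(A_*)\big)+\epsilon' .$$

After $O(\Lambda^2)$ steps we have a symmetric $A$ for which $\Psi(A)-\inf\Psi$ is negligible.

**Conclusion.** Pass to the variable $Ax$. The new conjugate is $U^*(A\,\cdot)$ and the new oracle is $A\mathsf P(A\,\cdot)$. The corresponding matrix $J=A\,\mathbb E[\mathsf P(AG)G^\top]$ is symmetric by Gaussian integration by parts, so $J-I=\nabla F_A(0)$. Smoothness and near-optimality make this negligible, which proves (ii).

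Since $\|\mathbb E[\mathsf P(AG)G^\top]\|\le R_0$, we also get $\|A^{-1}\|\le2R_0$. Together with $\|A\|\le R_0'$, this gives (i). If either norm bound fails, we return $A=I$, so that (i) always holds. $\square$

### C.3 Proof of Theorem 3.1

We show that input $\delta$ yields $\mathrm{KL}(\mu\|\nu)=O(\delta p)$. Assume first that Condition 2.1 holds. Write $\mathbf U(\mathbf x)=\sum_iU(x_i)$ and $\mathbf U^\delta(\mathbf x)=\sum_iU^\delta(x_i)$. We repeatedly use $p\Lambda\le\delta Sp$.

**Step 1: the exact iteration.** The optimality condition of (3.1) is

$$\Pi\mathbf x_t+\tfrac{\sigma^2}{2}\mathbf w_t=\mathbf y_{t-1}.\tag{C.2}$$

Moreover, $\mathbf w_t\in\partial\mathbf U^\delta(\mathbf x_t)\cap\mathcal E$. Since $U^\delta\le U$, every $\mathbf x_*\in\mathcal K^S$ satisfies

$$\sigma^2\big(\mathbf U^\delta(\mathbf x_t)-\mathbf U(\mathbf x_*)\big)\le\sigma^2\langle\mathbf w_t,\Pi\mathbf x_t-\Pi\mathbf x_*\rangle\le|\mathbf y_{t-1}-\Pi\mathbf x_*|^2-|\Pi\mathbf x_t-\Pi\mathbf x_*|^2 .$$

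Take $\mathbf x_*\sim(\nu')^{\otimes S}$, with $\nu'$ from Proposition 2.1. Couple $\mathbf y_*=\Pi\mathbf x_*$ optimally with $\mathbf y_{t-1}$. Take expectations and add (F3), applied in $\mathcal E$:

$$\sigma^2\Big(\mathbb E\,\mathbf U^\delta(\mathbf x_t)-\mathsf h(\mathbf y_t)-\mathbb E\,\mathbf U(\mathbf x_*)+\mathsf h(\mathbf y_*)\Big)\le\mathsf W_2^2(\mathbf y_{t-1},\mathbf y_*)-\mathsf W_2^2(\mathbf y_t,\mathbf y_*).$$

The mean of $\nu'$ cancels in $\mathbf y_*$, so

$$\mathsf W_2^2(\mathbf y_0,\mathbf y_*)\le\sigma^2Sp+S\operatorname{tr}\operatorname{Cov}(\nu')\le4Sp/\delta^2 .$$

The component of $\mathbf x_*$ in the $p$-dimensional space $\mathcal E^\perp$ has norm at most $\sqrt SR_1$. Subadditivity of entropy therefore gives $\mathsf h(\mathbf y_*)\ge S\,\mathsf h(\nu')-O(p\Lambda)$. Also, $\mathbb E_{\nu'}U-\mathsf h(\nu')\le-\log Z+9\delta p$. Summing over $t$ and using $\sigma^2T\ge\delta^{-3}$, we obtain

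$$\frac1T\sum_{t=1}^T\Big(\mathbb E\,\mathbf U^\delta(\mathbf x_t)-\mathsf h(\mathbf y_t)\Big)\le-S\log Z+O(\delta Sp).\tag{C.3}$$

**Step 2: implementation.** By (C.2) and monotonicity of $\nabla\Phi$, both $\Pi\mathbf x_t$ and $\sigma^2\mathbf w_t/2$ are $1$-Lipschitz functions of $\mathbf y_{t-1}$. Both vanish at $\mathbf y_{t-1}=0$, because $\mathbf w=0$ places all particles at the same point.

It follows that $\mathbb E|\mathbf y_t|^2\le(t+1)\sigma^2Sp$, and that $|\mathbf y_t|$ is a $\sigma\sqrt{t+1}$-Lipschitz function of the noise. By Gaussian concentration, outside an event of negligible probability, all $\mathbf w_t$ lie in the centered ball of radius

$$D=C\sigma^{-1}\sqrt{TSp\Lambda}=O\big(\sqrt p\,\Lambda^5\delta^{-6}\big).$$

Here we used $\sigma^{-1}=O(\Lambda^2\delta^{-2})$ and $T=O(\Lambda^4\delta^{-7})$.

We solve (3.1) on the ball of radius $2D$. To estimate $\nabla\Phi(w_i)$, query $\bar w_i+\delta G$ and multiply by the likelihood ratio. If $|\mathbf w-\bar{\mathbf w}|\le2\delta$, the second moment is at most $e^4R_1^2$. Thus the objective is $(\delta,L_0)$-estimable with $L_0$ polynomial. By Lemma 3.1, the total number of rounds is

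$$O\big(T(D/\delta)^{2/3}\Lambda\big)=O\big(p^{1/3}\Lambda^9\delta^{-12}\big).$$

This also covers the change of variables and the empirical means.

Strong convexity of (3.1) makes the error in each minimizer negligible. The empirical means and the permitted oracle errors contribute negligible errors too. These errors accumulate additively in $\mathbf y_t$, by the Lipschitz property, and $\mathbf x_t$ is a polynomially Lipschitz function of $\mathbf y_{t-1}$.

Both the computed $\hat{\mathbf x}_t$ and the exact $\mathbf x_t$ always lie in $\mathcal K^S$. So $\|\hat{\mathbf x}_t-\mathbf x_t\|_{L^2}$ is negligible, including the contribution of the failure events. The same holds for the computed values of $X^\pm(G_j)$.

**Step 3: the output.** Fix $t$, and let $\mathbf z=(z_1,\dots,z_S)$ be the computed points (3.2). Each $z_i$ is a convex combination of points of $\mathcal K$, and $U$ is polynomially Lipschitz on $\mathcal K$. Lemma 2.1 and Proposition 2.2 therefore give

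$$\mathbb E\,\mathbf U(\mathbf z)\le(1-2\delta)\,\mathbb E\,\mathbf U(\mathbf x_t)+O(\delta Sp)\le\mathbb E\,\mathbf U^\delta(\mathbf x_t)+O(\delta Sp).\tag{C.4}$$

To bound the entropy, define

$$z_i'=(1-2\delta)x_{t,i}+\frac{\delta}{\beta S}G_i+\frac\delta S\sum_{j=1}^SX^-(G_j)+\frac\delta2B_0 ,$$

and let $\mathbf B=(B_1,\dots,B_S)$. By Step 2 and Proposition 2.2, the $L^2$ distance between $\mathbf z$ and $\mathbf z'+\frac\delta2\mathbf B$ is negligible. Also, $\mathsf I(\mathbf z)\le\mathsf I(\frac\delta2\mathbf B)=4\pi^2Sp/(\delta a)^2$, which is polynomial and does not depend on the chosen precision. Thus (F2) and (F4) give

$$\mathsf h(\mathbf z)\ge\mathsf h(\mathbf z'+\tfrac\delta2\mathbf B)-\delta\ge\mathsf h(\mathbf z')-\delta .$$

The last two terms of $z_i'$ do not depend on $i$. By the choice of $\sigma$, the vector $\Pi\mathbf z'$ therefore has the law of $(1-2\delta)\mathbf y_t$, and it is independent of $B_0$. The chain rule for entropy and the bound $\mathsf h(B_0)\ge p\log a$ yield

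$$\mathsf h(\mathbf z')\ge\mathsf h\big((1-2\delta)\mathbf y_t\big)+\mathsf h\big(\tfrac\delta2\sqrt S\,B_0\big)\ge\mathsf h(\mathbf y_t)-O(\delta Sp).\tag{C.5}$$

Now $\mathrm{KL}(\mathbf z\,\|\,\nu^{\otimes S})=\mathbb E\,\mathbf U(\mathbf z)-\mathsf h(\mathbf z)+S\log Z$. By (C.3)–(C.5), its average over $t$ is $O(\delta Sp)$. Since the reference measure is a product, this divergence is at least $\sum_i\mathrm{KL}(z_i\|\nu)$. Convexity of KL, applied to the random choice of $t$ and $i$, gives $\mathrm{KL}(\mu\|\nu)=O(\delta p)$.

Finally, suppose that Condition 2.1(ii) fails. The output still lies in $\mathcal K$ and has density at most $(2/(\delta a))^p$, so its divergence from $\nu$ is polynomial. This event has negligible probability, and by convexity its contribution is negligible. $\square$

### C.4 Proofs of Corollaries 3.1 and 3.2

*Proof of Corollary 3.1.* Take $L=MR$ and $\delta=\varepsilon^2/2$. Accelerated projected gradient descent answers a query to the precision required by Theorem 3.1 in $O(\sqrt\kappa\log(\kappa\Gamma))$ steps. The queries of a batch are handled in parallel. Conclude with (F1). $\square$

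*Proof of Corollary 3.2.* It suffices to estimate $\log\mathrm{vol}(\mathcal K)$ within $O(\delta p)$. Let $s_0=R/\delta$ and

$$\widehat{\mathcal K}=\{(x,s):0\le s\le s_0,\ x\in\mathcal K+s\mathcal B\},\qquad\Xi(\lambda)=\log\int_{\widehat{\mathcal K}}e^{-\lambda s}\,dx\,ds .$$

The body $\widehat{\mathcal K}$ contains a known ball of radius $r/2$. Its oracle for the potential $\lambda s$ costs one linear optimization over $\mathcal K$.

The inclusions $s\mathcal B\subset\mathcal K+s\mathcal B\subset(s+R)\mathcal B$ and $\mathcal K\subset\mathcal K+s\mathcal B\subset(1+s/r)\mathcal K$ give

$$\Xi(\lambda)=\log\frac{\mathrm{vol}(\mathcal B)\,s_0^{p+1}}{p+1}+O(\delta p)\qquad(0\le\lambda\le2\delta/s_0),$$

$$\Xi(\lambda)=\log\frac{\mathrm{vol}(\mathcal K)}{\lambda}+O(\delta)\qquad(\lambda\ge2p/(r\delta)).$$

Put $\theta=\delta/\Lambda$ and $\lambda_j=(1+\theta)^j\delta/s_0$. Let $n=O(\Lambda/\theta)$ be the first index with $\lambda_n\ge2p/(r\delta)$. For all $j\le n$ in parallel, apply Theorem 3.1 to the potential $\lambda_js$, with divergence at most $\theta^2p$. Let $\bar s_j$ be the mean of $s$ under the output law. The Gibbs variational principle gives, for every $\lambda$,

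$$\Xi(\lambda)\ge\Xi(\lambda_j)-(\lambda-\lambda_j)\bar s_j-\theta^2p .$$

Apply this with $\lambda=\lambda_{j\pm1}$ and sum over $j$:

$$\Xi(\lambda_1)-\Xi(\lambda_{n+1})-n\theta^2p\ \le\ \theta\sum_{j=1}^n\lambda_j\bar s_j\ \le\ (1+\theta)\big(\Xi(\lambda_0)-\Xi(\lambda_n)+n\theta^2p\big).$$

We have $\Xi(\lambda_0)-\Xi(\lambda_n)=O(p\Lambda)$ and $n\theta^2=O(\delta)$. So the middle sum determines $\log\mathrm{vol}(\mathcal K)$ within $O(\delta p)$. Polynomially many parallel runs estimate that sum to the required accuracy. $\square$

### C.5 Proof of Theorem 3.2

**The bodies.** Let $N=4\lfloor c(p/\log(2Qp))^{1/3}\rfloor$. We may assume $N\ge4$, so $p$ is large when $c$ is small. Set

$$\theta=e^{-128}/24,\qquad d=\lfloor p/(4N)\rfloor,\qquad s=\sqrt{p/N},\qquad\rho=\theta\sqrt p/N .$$

Choose mutually orthogonal unit vectors $u_1,\dots,u_N$ and $d$-dimensional subspaces $E_1,\dots,E_N$ by a uniformly random rotation. Together they span at most $p/2$ dimensions, and $Nd\ge p/8$. Let $P_j$ be the orthogonal projection onto $E_j$. Define

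$$v_j=s(2u_1+\dots+2u_{j-1}+u_j),\qquad C_j=v_j+s(\mathcal B\cap E_j)+\rho(2-j/N)\mathcal B .$$

Put $C_0=2\rho\mathcal B$ and $\mathcal K_t=\operatorname{conv}(C_0\cup\dots\cup C_t)$. Then $\mathcal B\subset\mathcal K_t\subset3\sqrt p\,\mathcal B$. The hard body is $\mathcal K_N$. Ties in the oracle are broken by least norm.

**One round reveals at most one piece.** Condition on $(u_j,E_j)_{j<t}$ and fix a query $z$. Let $\zeta$ be its component orthogonal to these vectors and subspaces. Put $\eta=\theta/(10N^{3/2})$. By concentration on the sphere, except with probability $4Ne^{-\Omega(p\eta^2)}$,

$$|\langle u_j,\zeta\rangle|\le\eta|\zeta|,\qquad\big|\,|P_j\zeta|-\omega|\zeta|\,\big|\le\eta|\zeta|\qquad(j\ge t),$$

where $\omega\le(2N)^{-1/2}$ does not depend on $j$. We claim that the answer is then the same for all the bodies $\mathcal K_t,\dots,\mathcal K_N$.

Consider first a Euclidean projection. The claim is clear if $z\in\mathcal K_t$. Otherwise, write the projection $x$ of $z$ onto $\mathcal K_t$ as a convex combination of points of $C_0,\dots,C_t$ with weights $\alpha_j$. Each point with positive weight maximizes $\langle z-x,\cdot\rangle$ on its $C_j$, so its ball summand points along $z-x$.

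Let $y_j\in v_j+s(\mathcal B\cap E_j)$ be the remaining summand, with $y_0=0$. Then $e=z-\sum_j\alpha_jy_j$ is a positive multiple of $z-x$. Its component orthogonal to the conditioned data is $\zeta-\alpha_ts(u_t+b)$ for some $b\in\mathcal B\cap E_t$. Hence

$$\langle u_t,e\rangle-|P_te|\le\langle u_t,\zeta\rangle-|P_t\zeta|,\qquad|e|\ge(1-\omega-2\eta)|\zeta|\ge|\zeta|/2 .$$

For $j>t$, the components of $e$ along $u_j$ and $E_j$ equal those of $\zeta$. The support functions $\chi_j$ of the sets $C_j$ therefore satisfy

$$\chi_j(e)-\chi_t(e)\le(2(j-t)+2)\,s\eta|\zeta|-\frac{(j-t)\rho|e|}{N}\le(j-t)|e|\Big(8s\eta-\frac\rho N\Big)<0 .$$

So $x$ maximizes $\langle z-x,\cdot\rangle$ over $\mathcal K_N$, which proves the claim. For linear optimization with $z\ne0$, the same inequalities hold with $e=z$, and the sets of maximizers coincide. The query $0$ always returns $0$.

Now run the algorithm with round $t$ answered according to $\mathcal K_t$. Its queries in round $t$ depend only on its own randomness and on $(u_j,E_j)_{j<t}$. By a union bound, if $c$ is small, this run agrees with the runs on $\mathcal K_N$ and on $\mathcal K_{N/2}$ with probability at least $0.95$. Its output depends on the body only through $(u_j,E_j)_{j\le N/4}$.

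**Most of the mass uses late pieces.** Let $\mathcal D\supset\mathcal K_{N/2}$ be the set of points of $\mathcal K_N$ that have a representation with $\sum_{j>N/2}\alpha_j\le\theta$. Every $x\in\mathcal D$ satisfies

$$\sum_{j>N/2}|P_jx|\le3\theta s,\qquad\sum_{j\le N/2}|P_jx|\le2s .$$

Its component in $\operatorname{span}(u_1,\dots,u_N)$ has norm at most $3\sqrt p$. Its component orthogonal to all the $u_j$ and $E_j$ has norm at most $2\rho$.

Conversely, take $y\in\bigoplus_jE_j$ for which both sums are at most $s/2$. The weights $\alpha_j=|P_jy|/s$, with the remainder on $C_0$, show that the fiber of $\mathcal K_N$ over $y$ contains a ball of radius $\rho$. That ball contains a product of two balls of radius $\rho/2$. Comparing the four factors gives

$$\frac{\mathrm{vol}(\mathcal D)}{\mathrm{vol}(\mathcal K_N)}\le(6\theta)^{Nd/2}\,4^{Nd/2}\,(6N/\theta)^N\,4^p\le e^{-6p}.$$

Since $e^{-f}\in[e^{-9p/2},1]$ on $\mathcal K_N$, it follows that $\nu(\mathcal D)\le e^{-p}$.

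The volume radii of $\mathcal K_N$ and $\mathcal K_{N/2}$ differ by a factor of at least $e^6>20^2$. The two runs agree with probability at least $0.95$, so they cannot both succeed with probability $2/3$. This proves the claim about volume.

**Separating the output from the target.** Let

$$\bar u=\frac2{\sqrt N}\sum_{N/4<l\le N/2}u_l,\qquad F(x)=\langle\bar u,x\rangle-\frac\theta{12}|x| .$$

For $x\in\mathcal K_N\setminus\mathcal D$, we have $\langle\bar u,x\rangle\ge\theta\sqrt p-2\rho\ge\theta\sqrt p/2$, and therefore $F(x)\ge\theta\sqrt p/4$.

Given $(u_j,E_j)_{j\le N/4}$, the vector $\bar u$ is uniform on the unit sphere of a space of dimension at least $p/2$. Hence the output satisfies $F\le0$ with probability at least $0.9$, averaged over the rotation. Fix a rotation for which this probability is at least $0.9$.

The event $\{F\le0\}$ has $\nu$-probability at most $e^{-p}$, so

$$\mathrm{KL}(\mu\|\nu)\ge0.9p-\log2\ge p/2 .$$

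Finally, $F$ is $2$-Lipschitz. Under any coupling of $\mu$ and $\nu$, the two points are thus at distance at least $\theta\sqrt p/8$ with probability at least $0.8$. Therefore $\mathsf W_1(\mu,\nu)\ge\theta\sqrt p/10$. $\square$
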